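# Copula plots of three-way data: the fixed-margin baseline can be anything, and is NP-hard to approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

A copula plot shows which ranges of two long-tailed variables attract each other. To interpret it one must know how much of the picture is mechanical, that is, due only to the sizes of the entities and a ban on repeated records. For two variables this baseline can be sampled by rewiring or approximated by maximum entropy. We show that for three variables both methods can fail on a macroscopic scale. Given any two copulas and any accuracy, we construct dense three-way binary tables whose plot is close to the first copula, while every other table with the same one-way margins has a plot close to the second. It is NP-hard to decide whether there are no such other tables or exponentially many. So it is NP-hard to tell whether the baseline rank correlation is near $1$ or near $-1$. Without any complexity assumption, a rewiring scheme may have to replace nearly all of the records in a single move. These are worst-case results, for margins on the boundary of the feasible set. For dense tables with few entities per record, allowing a large constant error in each margin restores the maximum entropy principle.

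## 1 Introduction

Transaction data often record several categorical variables, each with a few very common values and many rare ones. A purchase may have a customer, a product and an IP address. Dyer and Owen (2011) introduced a copula plot for two such variables, in which the entities are sorted by frequency. In ratings data they found a head-to-tail affinity: busy raters are paired with obscure items, and occasional raters with popular ones.

Such a pattern need not reflect anybody's taste. When no record can be repeated, the largest entities run out of large partners. Dyer and Owen discuss two ways to gauge this mechanical effect. One is a saturation model, in which the variables are independent and duplicates are dropped. The other, due to Maslov and Sneppen (2002), compares the data to a random table with the same margins. They also note that commercial data can have many more than two variables. Fixed-margin baselines are now in use for such data too (Chodrow, 2020).

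Two questions arise. Which plots can be produced mechanically? Can the mechanical part be computed, so that it can be discounted? With two variables the answers are reassuring. Saturation produces only negative dependence in the expected table, and the fixed-margin baseline can be sampled in polynomial time.

We show that a third variable reverses both answers. Every copula is approximately mechanical. Moreover, one set of margins can admit exactly two tables, with almost no records in common, whose plots approximate any two copulas that we choose. Deciding whether the second table exists is NP-hard, even when the first is given. As a result, in the worst case no polynomial time method can estimate the baseline rank correlation appreciably better than the guess $0$, unless $\mathrm P=\mathrm{NP}$.

The paper is organized as follows. Section 2 defines the display and the baselines, and reviews earlier work. Section 3 treats saturation. Section 4 has the main theorem and its consequences for testing, rewiring, maximum entropy and hypergraph degree sequences. Section 5 shows what is recovered when the margins are fixed only approximately. Section 6 discusses the limits of these results. The proofs are in the Appendix.

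## 2 The display and its baselines

### 2.1 Construction

The values of our three variables are called rows, columns and layers, and collectively entities. A cell is a triple with one entity of each kind. A *table* $X$ is a set of cells, called its records. We write $n$ for the number of entities, $M$ for the number of cells and $N$ for the number of records. The *size* of an entity is the number of records containing it, and the sizes together form the *margins*. A *fractional table* gives each cell a weight in $[0,1]$.

We plot rows against columns, summing over layers. The rows are laid out along $[0,1]$ from smallest to largest, with width proportional to size, and rows of equal size share one strip. Columns are treated in the same way. Each record spreads mass $1/N$ uniformly over its rectangle. The resulting distribution function is a copula $C_X$ (Nelsen, 2006). The same definition applies to fractional tables.

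We write $\|\cdot\|$ for the supremum norm and $\rho(C)=12\iint C-3$ for Spearman's rank correlation. The copulas $\min(u,v)$ and $\max(u+v-1,0)$ have $\rho=1$ and $\rho=-1$. They are the purest head-to-head and head-to-tail affinities.

### 2.2 Fixed margins

Let $\Omega(X)$ be the set of tables with the same margins as $X$. The *fixed-margin baseline* is the uniform distribution on $\Omega(X)$. It is the target of rewiring algorithms, and the null distribution of the exact conditional test in the logistic model with one parameter per entity.

The usual deterministic substitute is the *maximum entropy table* $Z$. Among fractional tables with the margins of $X$, it maximizes
$$H(z)=\sum_e h(z_e),\qquad h(t)=-t\log t-(1-t)\log(1-t).$$

### 2.3 Earlier work

For two variables, swaps of two records connect $\Omega(X)$ (Ryser, 1957). The baseline can be sampled almost uniformly in polynomial time (Jerrum et al., 2004), and the swap chain itself mixes in polynomial time for all margins (Fu et al., 2026). Barvinok (2010) showed that $\log|\Omega(X)|$ is within $O(n\log M)$ of $H(Z)$, and that large sums of entries of a random dense table are close to those of $Z$.

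For more variables, the positive results restrict the margins. Examples are the asymptotic formula of Barvinok and Hartigan (2010) and the hypergraph sampler of Dyer et al. (2021). Deciding whether given margins have any realization is NP-complete, for three-way binary tables (Brunetti et al., 2001) and for 3-uniform hypergraphs (Deza et al., 2018). Margins can have a fractional realization but no integral one (Liu, 2013). Small exchanges connect all hypergraphs with given degrees if repeated edges are allowed along the way (Kocay and Li, 2007; Behrens et al., 2013).

The closest results to ours concern other constraints. De Loera and Onn (2006a,b) proved that integer tables with fixed two-way margins can encode any integer program and can need arbitrarily complicated moves. Alpers and Gritzmann (2006) proved instability for lattice sets given by line sums in three or more directions.

An analyst already holds one realization, and only needs the baseline to the resolution of a picture. The hardness results above leave open that the difficulty is confined to a negligible share of the records. We show that it can govern nearly all of them.

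Three of our tools are borrowed. Forcing cells by additive scores is standard (Fishburn et al., 1991; Deza et al., 2018). Building large numbers by repeated doubling appears in De Loera and Onn (2006a). The last step in the proof of Theorem 3 is the rounding argument of Beck and Fiala (1981). The new part is a construction in which the forced cells are negligible and a single bit controls an arbitrary plot.

## 3 Saturation

In the saturation model, cell $(i,j,l)$ receives an independent Poisson count with mean $\tau p_iq_jr_l$, where $p,q,r$ are probability vectors. The table $X$ consists of the cells with positive counts. The three variables are independent until duplicates are dropped.

With only two variables the expected table is $1-\exp(-\tau p_iq_j)$. Since $t\mapsto\log(1-\exp(-e^t))$ is concave, its ordered $2\times2$ cross ratios are at most $1$. Its plot therefore satisfies $C(u,v)\le uv$ (Lehmann, 1966), so saturation cannot explain a head-to-head affinity. A third variable removes every such restriction.

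**Theorem 1.** *For every copula $C$ and $\varepsilon>0$ there are finitely supported $p,q,r$ and $\tau>0$ such that, with probability at least $1-\varepsilon$, the saturated table satisfies $\|C_X-C\|\le\varepsilon$ and $\Omega(X)=\{X\}$.*

*Proof.* See Section 7.2. □

The shape of a plot alone therefore cannot rule out saturation when the records have a third field. One would have to compute the baseline for the margins at hand.

## 4 The fixed-margin baseline

An instance of exact cover is a family $\mathcal F$ of nonempty subsets of a nonempty finite set. Let $\kappa$ be the number of subfamilies that partition that set. Deciding whether $\kappa\ge1$ is NP-complete (Karp, 1972).

**Theorem 2.** *Let $C_0$ and $C_1$ be copulas and let $\varepsilon>0$. There are a constant $c>0$ and a polynomial time algorithm that turns $\mathcal F$ into a three-way table $X$, with $N\ge cn^3$, such that*

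*(a) $\|C_X-C_0\|\le\varepsilon$;*

*(b) every $Y\in\Omega(X)$ other than $X$ has $\|C_Y-C_1\|\le\varepsilon$ and $|X\cap Y|\le\varepsilon N$;*

*(c) $|\Omega(X)|=1+\kappa$.*

*A second version of the algorithm gives (a), (b) and*

*(c′) $|\Omega(X)|=1$ if $\kappa=0$, and $|\Omega(X)|>2^{cN}$ if $\kappa\ge1$.*

*For each $\mathcal F$, the table can also be made arbitrarily large.*

*Proof.* See Section 7.3. □

The results of this section extend to tables with more than three variables, by adding variables that take a single value. The corollaries below are proved in Section 7.4.

### 4.1 Computing the baseline

**Corollary 1.** *Fix $0<\varepsilon<1$. Let a three-way table $X$ be given, and let $Y$ be uniform on $\Omega(X)$.*

*(i) It is NP-hard to distinguish $\mathbb E\rho(C_Y)\ge1-\varepsilon$ from $\mathbb E\rho(C_Y)\le-1+\varepsilon$.*

*(ii) For some $c>0$, it is NP-hard to distinguish $|\Omega(X)|=1$ from $|\Omega(X)|>2^{cN}$, even when $N\ge cn^3$.*

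*(iii) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm has, for every $X$, an output within total variation distance $1-\varepsilon$ of $Y$.*

The gap in (i) is nearly the whole range of $\rho$. The gap in (ii) is the largest possible up to the constant in the exponent, because there are at most $2^{n^3}$ tables.

The hard instances for (i) display an almost perfect head-to-head affinity. Its exact one-sided $p$-value is either $1$ or below $2^{-cN}$, and it is NP-hard to say which.

### 4.2 Rewiring and maximum entropy

The next statements need no complexity assumption.

**Corollary 2.** *Let $C_0$ and $C_1$ be copulas and let $\varepsilon>0$. There are arbitrarily large three-way tables $X$ with $\|C_X-C_0\|\le\varepsilon$ of each of the following kinds.*

*(i) $\Omega(X)=\{X,Y\}$, where $\|C_Y-C_1\|\le\varepsilon$ and $|X\cap Y|\le\varepsilon N$.*

*(ii) $\Omega(X)=\{X\}$, and changing four entity sizes by one each gives margins whose only realization $X'$ has $\|C_{X'}-C_1\|\le\varepsilon$.*

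*(iii) $\Omega(X)=\{X\}$, while the maximum entropy table has $H(Z)\ge(1-\varepsilon)N\log4$ and $\|C_Z-(C_0+C_1)/2\|\le\varepsilon$.*

By (i), any set of moves that connects every $\Omega(X)$ must include moves that replace a fraction $1-\varepsilon$ of the data. The baseline plot also need not concentrate. By (ii), it can be discontinuous in the margins. By (iii), Barvinok's theorems have no analog for all three-way margins, even at the leading exponential order.

The counting and rewiring conclusions do not depend on having three separate kinds of entity.

**Corollary 3.** *There is $c>0$ with the following properties. For infinitely many $n$, some degree sequence has exactly two realizations as a simple 3-uniform hypergraph on $n$ labeled vertices, and they differ in at least $cn^3$ edges. Given a simple 3-uniform hypergraph on $n$ vertices, it is NP-hard to distinguish whether its degree sequence has one realization or more than $2^{cn^3}$.*

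## 5 Margins with a tolerance

The failure of maximum entropy depends on matching the margins exactly. Let $X$ be a table in any number $d$ of variables, with $M\ge2$ cells and $N\ge1$ records. For an integer $K\ge0$, let $\Omega_K$ be the set of tables in which every entity's size is within $K$ of its size in $X$. Let $Z_K$ maximize $H$ over the fractional tables with the same property, and put $H_K=H(Z_K)$.

**Theorem 3.** *There is an absolute constant $c_0$ such that, for every $X$ and every $K\ge d$,*
$$H_{K-d}-c_0n\log^2M\ \le\ \log|\Omega_K|\ \le\ H_K. \tag{1}$$
*The average $\mu_K$ of the tables in $\Omega_K$ satisfies*
$$\|\mu_K-Z_K\|_1^2\le4(N+Kn)\Big(\frac dKH_K+c_0n\log^2M\Big). \tag{2}$$

*Proof.* See Section 7.5. □

In Corollary 2(iii) only one table has the exact margins. By (1), at least $\exp(H(Z)-o(N))$ tables miss each margin by at most $3$.

Suppose that $N\ge\alpha M$ for a fixed $\alpha>0$ and that $n\log^2M=o(N)$, as holds in Theorem 2. Then $H_K\le N/\alpha$, and (2) gives
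$$\|\mu_K-Z_K\|_1/N\le2\sqrt{d/(\alpha K)}+o(1)$$
for fixed $K$. If we keep the axes and the normalization of the data's plot, the same bound holds for the distance between the plots of $\mu_K$ and $Z_K$. So with a large constant tolerance, one concave program approximates the mean baseline plot.

## 6 Discussion

With two variables, the mechanical part of a copula plot has a restricted shape and can be computed. With three it can have any shape, and in the worst case even its sign is NP-hard to find. The obstacle is not slow mixing of a particular chain, and it does not disappear when one settles for a coarse picture.

Our examples are constructed. Their margins lie on the boundary of the set of fractionally feasible margins, and the table sizes grow very quickly as $\varepsilon\to0$. We do not claim that typical data, or margins following a Zipf–Mandelbrot law, behave this way. What the examples show is that any guarantee for an exact three-way baseline must restrict the margins.

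Theorem 3 offers a different null model, not an approximation to the exact one. It concerns counts and means and does not supply a sampler. We do not know whether Corollary 1(i) remains true with a tolerance of $1$.

## References

A. Alpers and P. Gritzmann. On stability, error correction, and noise compensation in discrete tomography. *SIAM J. Discrete Math.*, 20:227–239, 2006.

A. Barvinok. On the number of matrices and a random matrix with prescribed row and column sums and 0–1 entries. *Adv. Math.*, 224:316–339, 2010.

A. Barvinok and J. A. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Adv. Appl. Math.*, 45:252–289, 2010.

J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 3:1–8, 1981.

S. Behrens, C. Erbes, M. Ferrara, S. G. Hartke, B. Reiniger, H. Spinoza, and C. Tomlinson. New results on degree sequences of uniform hypergraphs. *Electron. J. Combin.*, 20(4):P14, 2013.

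S. Brunetti, A. Del Lungo, and Y. Gerard. On the computational complexity of reconstructing three-dimensional lattice sets from their two-dimensional X-rays. *Linear Algebra Appl.*, 339:59–73, 2001.

P. S. Chodrow. Configuration models of random hypergraphs. *J. Complex Networks*, 8:cnaa018, 2020.

J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.*, 17:806–821, 2006a.

J. A. De Loera and S. Onn. Markov bases of three-way tables are arbitrarily complicated. *J. Symbolic Comput.*, 41:173–181, 2006b.

A. Deza, A. Levin, S. M. Meesum, and S. Onn. Optimization over degree sequences. *SIAM J. Discrete Math.*, 32:2067–2079, 2018.

J. S. Dyer and A. B. Owen. Visualizing bivariate long-tailed data. *Electron. J. Stat.*, 5:642–668, 2011.

M. Dyer, C. Greenhill, P. Kleer, J. Ross, and L. Stougie. Sampling hypergraphs with given degrees. *Discrete Math.*, 344:112566, 2021.

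P. C. Fishburn, J. C. Lagarias, J. A. Reeds, and L. A. Shepp. Sets uniquely determined by projections on axes II. Discrete case. *Discrete Math.*, 91:149–159, 1991.

W. Fu, Q. Qin, and G. Wang. Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636, 2026.

M. Jerrum, A. Sinclair, and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM*, 51:671–697, 2004.

R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

W. Kocay and P. C. Li. On 3-hypergraphs with equal degree sequences. *Ars Combin.*, 82:145–157, 2007.

E. L. Lehmann. Some concepts of dependence. *Ann. Math. Statist.*, 37:1137–1153, 1966.

R. I. Liu. Nonconvexity of the set of hypergraph degree sequences. *Electron. J. Combin.*, 20(1):P21, 2013.

S. Maslov and K. Sneppen. Specificity and stability in topology of protein networks. *Science*, 296:910–913, 2002.

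R. B. Nelsen. *An Introduction to Copulas*. Springer, 2nd edition, 2006.

H. J. Ryser. Combinatorial properties of matrices of zeros and ones. *Canad. J. Math.*, 9:371–377, 1957.

## 7 Appendix: Proofs

Section 7.1 collects three lemmas. Sections 7.2 and 7.3 prove Theorems 1 and 2, Section 7.4 proves the corollaries, and Section 7.5 proves Theorem 3.

### 7.1 Blocks and scores

A permutation $\sigma$ of $\{1,\dots,k\}$ *$\eta$-approximates* $C$ if
$$\big|k^{-1}\#\{s: s/k\le u,\ \sigma(s)/k\le v\}-C(u,v)\big|\le\eta\qquad\text{for all }u,v\in[0,1].$$

**Lemma 1.** *Given copulas $C_0,C_1$ and $\eta>0$, there are arbitrarily large $k$ and permutations $\sigma_0,\sigma_1$ of $\{1,\dots,k\}$ that $\eta$-approximate them, with $\sigma_0(s)\ne\sigma_1(s)$ for every $s$.*

*Proof.* Sample $k/2$ points from $C_i$, and let $\pi_i$ map their first ranks to their second ranks. By the Glivenko–Cantelli theorem the approximation error tends to $0$ almost surely. Let $\sigma_0$ send $(2s-1,2s)$ to $(2\pi_0(s)-1,2\pi_0(s))$, and let $\sigma_1$ send it to $(2\pi_1(s),2\pi_1(s)-1)$. This changes the errors by $O(1/k)$. Now $\sigma_0$ preserves parity and $\sigma_1$ reverses it. □

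**Lemma 2.** *Let $\sigma_0,\sigma_1$ $\eta$-approximate $C_0,C_1$, and let $\theta\in[0,1]$. Let $Y$ be a fractional table. Let $I_1,\dots,I_k$ be sets of rows such that every row of $I_s$ is strictly smaller than every row of $I_{s+1}$, and let $J_1,\dots,J_k$ be such sets of columns. Suppose that $Y$ is the sum of a main part and a nonnegative remainder of mass at most $\delta kW$. Suppose that the main part consists, for each $s$, of mass $(1-\theta)W$ on $I_s\times J_{\sigma_0(s)}$ and mass $\theta W$ on $I_s\times J_{\sigma_1(s)}$. Then*
$$\|C_Y-(1-\theta)C_0-\theta C_1\|\le\eta+2/k+3\delta.$$

*Proof.* Each $I_s$ carries main mass $W$, which is a fraction at least $(1-\delta)/k$ of the total. So the strips of $I_s$ lie in $[(s-1)/k-\delta,\ s/k+\delta]$, and the same holds for columns. Thus mass on $I_s\times J_t$ is plotted within $\gamma=1/k+\delta$ of $(s/k,t/k)$ in each coordinate. Copulas are 1-Lipschitz in each argument. Hence the normalized main part has a distribution function within $\eta+2\gamma$ of $(1-\theta)C_0+\theta C_1$. The remainder changes this by at most $\delta$. □

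Now give each entity a *label* in a totally ordered real vector space. The *score* of a cell is the sum of its three labels.

**Lemma 3.** *Suppose that $X$ contains every cell of positive score and no cell of negative score.*

*(i) Every fractional table with the margins of $X$ equals $1$ on the cells of positive score and $0$ on the cells of negative score.*

*(ii) Let $a,a'$ be entities of the same kind. If $a'$ has the larger label and lies in a record of score zero, then $a'$ is strictly larger than $a$.*

*Proof.* The total score of a fractional table is the sum of size times label over the entities, so it depends only on the margins. It attains its maximum over all fractional tables exactly under the condition in (i), and $X$ meets that condition. For (ii), replacing $a$ by $a'$ maps the records of $a$ injectively to records of $a'$ with positive score, and $a'$ has at least one further record. □

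Below, entities come in *classes* that share a label. A *box* is the product of a row class, a column class and a layer class. Its *volume* is its number of cells, and its *load* is the mass that a table puts on it.

### 7.2 Proof of Theorem 1

Let $\sigma$ $\eta$-approximate $C$. For $1\le s\le k$, take a row class $I_s$ with label $ks$, a column class $J_s$ with label $s$, and a layer class with label $-ks-\sigma(s)$. A class with label $g$ has $\Lambda^{D-g}$ members, where $D=k^2+k$ and $\Lambda$ is a large integer. Let $X^*$ be the set of cells with score at least $0$.

The equation $ks+t=ks'+\sigma(s')$ forces $s=s'$ and $t=\sigma(s)$. So there are exactly $k$ boxes of score zero, one over each $I_s\times J_{\sigma(s)}$, and each has volume $W=\Lambda^{3D}$. At most $k^3$ boxes have positive score, and each has volume at most $W/\Lambda$.

Lemma 3(ii) shows that the classes are strictly ordered by size. Lemma 2 with $\theta=0$ then gives
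$$\|C_{X^*}-C\|\le\eta+2/k+3k^2/\Lambda,$$
which is at most $\varepsilon$ for suitable $\eta$, $k$ and $\Lambda$. By Lemma 3(i), a table in $\Omega(X^*)$ is a subset of $X^*$. It has the same number of records, so it equals $X^*$.

Give each entity with label $g$ a probability proportional to $\beta^g$. Choose $\tau$ so that a cell of score $g$ has Poisson mean $\beta^{g+1/2}$. Scores are integers and there are finitely many cells, so $\mathbb P(X=X^*)\to1$ as $\beta\to\infty$. □

### 7.3 Proof of Theorem 2

Choose $\eta,\delta\in(0,1)$, and $k,\sigma_0,\sigma_1$ from Lemma 1, so that
$$\eta+2/k+3\delta+\sqrt\delta\le\varepsilon.$$
Integers $L$, $\lambda$ and $S_0$ will be chosen in that order, depending only on $k$ and $\delta$. Let $m$ be the number of ground elements plus $\sum_{F\in\mathcal F}|F|$. Take any integer $S\ge S_0+\log_2m$, and put $W=L\,8^S$.

We first write a linear system in which one bit is amplified to order $8^S$. We then represent each unknown by a cycle of boxes. One of these cycles is very long and draws the plot.

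#### A linear system

Each unknown $v$ is an integer in the range $[0,2^{u(v)}]$. The unknowns are:

- $x_F$ for $F\in\mathcal F$, with $u=0$;
- $y_j$ for $0\le j\le3S$ and $y'_j$ for $0\le j<3S$, with $u=j$;
- $z$, with $u=3S$;
- in the second version only, $w$, with $u=3S+1$.

The equations are
$$\begin{aligned}
&\textstyle\sum_{F\ni e}x_F-y_0=0&&\text{for each ground element }e,\\
&y_j-y_j'=0,\quad y_j+y'_j-y_{j+1}=0&&\text{for }0\le j<3S,\\
&z-y_{3S}=0&&\text{listed }k\text{ times},\\
&w-y_{3S}=0&&\text{in the second version.}
\end{aligned}\tag{3}$$

If $y_0=0$ then every unknown is $0$. If $y_0=1$ then $x$ is the indicator of an exact cover, $y_j=y_j'=2^j$ and $z=w=8^S$. So (3) has $1+\kappa$ solutions. In each of them, every unknown other than $w$ is at an end of its range.

#### Classes and labels

Take symbols $p_E,q_E$ for each equation $E$, a symbol $o_v$ for each unknown $v$, and symbols $b_1,\dots,b_k$. Labels lie in the real vector space with these symbols as a basis. Write $p_s,q_s$ for the symbols of the $s$th copy of $z-y_{3S}=0$. The *major* symbols, in increasing order of rank, are
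$$b_1,\dots,b_k,\ q_1,\dots,q_k,\ p_1,\dots,p_k,\ o_z. \tag{4}$$
All other symbols rank below these, in any order. A nonzero vector is positive if the coefficient of the highest ranked symbol that it involves is positive. Write $g(A)$ for the label of a class $A$.

The column classes are $B_1,\dots,B_k$, with labels $b_1,\dots,b_k$, and four *ports* $P_E^\pm,Q_E^\pm$ for each equation, with labels $\pm p_E,\pm q_E$.

Each unknown $v$ gets a cyclic word in the column classes. Go through the equations $E$ that contain $v$, in the order listed. Write the pair $P_E^+Q_E^+$ if $v$ has coefficient $1$, and the pair $Q_E^+P_E^+$ if it has coefficient $-1$. Then write the same sequence again with every superscript changed to $-$. For $v=z$ only, insert after the $s$th pair of the first half the *ladder*
$$(B_{\sigma_1(s)}B_{\sigma_0(s)})^L,\qquad s=1,\dots,k,$$
which consists of $L$ identical pairs.

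Let the word be $c_1\cdots c_{2\ell}$. The ports in its two halves cancel in the alternating sum of labels, and the ladders contribute $L\sum_s(b_{\sigma_1(s)}-b_{\sigma_0(s)})=0$. Hence
$$\sum_{i=1}^{2\ell}(-1)^{i+1}g(c_i)=0. \tag{5}$$

Give $v$ its own row classes $R_1,\dots,R_\ell$ and layer classes $T_1,\dots,T_\ell$, with $R_{\ell+1}=R_1$. Their labels are
$$g(R_1)=o_v,\qquad g(T_i)=-g(R_i)-g(c_{2i-1}),\qquad g(R_{i+1})=g(R_i)+g(c_{2i-1})-g(c_{2i}).$$
These are consistent by (5). We view $R_1,T_1,R_2,\dots,T_\ell$ as the vertices of a cycle whose edges carry the letters $c_1,\dots,c_{2\ell}$. The *odd boxes* $R_i\times c_{2i-1}\times T_i$ and the *even boxes* $R_{i+1}\times c_{2i}\times T_i$ have score zero.

**Lemma 4.** *The odd and even boxes are the only boxes of score zero. If any other box has its row or layer class in the cycle of $z$, then its score involves a major symbol.*

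*Proof.* Consider a box $R\times A\times T$. Recall that $g(A)$ is a single symbol up to sign, and that it is not of the form $o_v$. If $R$ and $T$ lie in the cycles of different unknowns $v$ and $v'$, then the score involves both $o_v$ and $o_{v'}$, and both claims hold.

Suppose that they lie in the same cycle. By (5), $g(R)+g(T)$ is, up to sign, the alternating sum of the labels along either arc between them. If they are adjacent, joined by the letter $c_i$, then the score is $g(A)-g(c_i)$. Column labels are distinct, so for $A\ne c_i$ this involves the symbol of $c_i$.

If they are not adjacent, then both arcs have at least three letters. We claim that the alternating sum involves at least two symbols. Take an arc containing at most half of the port letters of the word. In the cyclic sequence of port letters, the two letters with a given symbol are exactly opposite each other. So the port letters in this arc have distinct symbols, and the claim holds if there are two or more of them.

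Otherwise the arc has at most one port letter. Port letters come in adjacent pairs, so such a letter must be at an end of the arc. The other letters, at least two in number, are then consecutive letters of one ladder. There $b_{\sigma_1(s)}$ always has one sign and $b_{\sigma_0(s)}$ always has the other. These two symbols are distinct, so both are involved, which proves the claim.

Adding $g(A)$ cancels at most one symbol, so the score involves a symbol from the word. Every symbol in the word of $z$ is major, so the second statement follows as well. □

#### Cardinalities

We first give every class a *nominal* cardinality. Put $\nu(v)=\lfloor u(v)/3\rfloor$, and let $\nu(E)$ be the least $\nu(v)$ among the unknowns of $E$.

- The ports of $E$ have nominal cardinality $2^{\nu(E)}$, and each $B_t$ has $2^S$.
- Each row class of $v$ has nominal cardinality $2^{\nu(v)}$.
- The two letters $c_{2i-1},c_{2i}$ have a common nominal cardinality $2^{\nu'}$, with $\nu'\in\{\nu(v)-1,\nu(v)\}$. We give $T_i$ the nominal cardinality $2^{u(v)-\nu(v)-\nu'}$. This exponent lies between $\nu(v)$ and $\nu(v)+3$.

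Let $\varphi$ be the linear functional that takes the values $1,\Theta,\Theta^2,\dots$ on the symbols (4), in order, where $\Theta=2L+2$, and that vanishes on all other symbols. The actual cardinality of a class $A$ is its nominal cardinality times $2^{-\lambda\varphi(g(A))}$.

Major symbols occur only in the labels of the $B_t$, of the ports of the $k$ repeated equations, and of the classes in the cycles of $z$ and $y_{3S}$. All of these have nominal cardinality at least $2^S$. Also $|\varphi(g(A))|$ is bounded in terms of $k$ and $L$. So for $S_0$ large enough, every cardinality is a positive integer.

A box of score $g$ has volume $2^{-\lambda\varphi(g)}$ times its nominal volume. In particular, every odd or even box of $v$ has volume exactly $2^{u(v)}$.

Call the odd and even boxes whose column class is some $B_t$ the *ladder boxes*.

**Lemma 5.** *For suitable $L$ and $\lambda$, the boxes of nonnegative score other than the ladder boxes have total volume at most $\delta kW$.*

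*Proof.* In this proof the implied constants are absolute. The cover equations account for $O(m)=O(2^S)$ classes of nominal cardinality $O(1)$. Stage $j$ of the doubling accounts for $O(1)$ classes of nominal cardinality $O(2^{j/3})$. Apart from the rows and layers of $z$, there remain $O(k)$ classes, each of nominal cardinality $O(2^S)$. So the total nominal cardinality is $O(k2^S)$ without the rows and layers of $z$, and $O(kL2^S)$ with them. Counting in the same way, the odd and even boxes outside the ladders have total volume $O(k8^S)$.

Now let a box have score $g>0$. The coefficients of $g$ are integers of absolute value at most $2L+1=\Theta-1$. So if $g$ involves a major symbol, then $\varphi(g)\ge1$. Such boxes have total volume $O(2^{-\lambda}k^3L^38^S)$.

If $g$ involves no major symbol, then the box has its nominal volume. By Lemma 4 it uses no row or layer class of $z$. Such boxes have total volume $O(k^38^S)$.

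The grand total is therefore $O(k^3+2^{-\lambda}k^3L^3)\,8^S$. This is at most $\delta kL8^S$ if we take first $L$ and then $\lambda$ large enough. □

#### The tables with the given margins

Let $X$ be the union of all boxes of positive score and all even boxes. The even ladder boxes have total volume $kW$, so $kW\le N\le(1+\delta)kW$. Also $n$ is at most $2^S$ times a constant depending on $k$ and $\delta$. Thus $N\ge cn^3$ for some $c>0$. With the least allowed $S$ we have $n=O(m)$, and $X$ can be written down in polynomial time. Larger values of $S$ give arbitrarily large tables.

Let $Y$ be a fractional table with the margins of $X$. By Lemmas 3(i) and 4, it agrees with $X$ outside the odd and even boxes. Each row or layer class of $v$ lies in one odd box and one even box, and their loads must sum to $2^{u(v)}$, as they do in $X$. Going around the cycle, we find that all odd boxes of $v$ have a common load. We take this load as the value of $v$. The even boxes then have load $2^{u(v)}-v$.

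The odd and even boxes at the port $P_E^+$ have total load
$$\sum_{v\text{ with coefficient }1}v\ +\sum_{v\text{ with coefficient }-1}\big(2^{u(v)}-v\big). \tag{6}$$
This equals its value in $X$, where every $v$ is $0$, if and only if equation $E$ holds. The same is true at the other three ports of $E$. Each $B_t$ lies in $L$ odd and $L$ even boxes of $z$, so its total load does not depend on $z$. It follows that every $Y\in\Omega(X)$ gives an integer solution of (3).

Conversely, take a real solution of (3) within the ranges. Fill each odd and even box with the corresponding load, spread evenly over the members of each of its three classes. The class totals then agree with those of $X$. Sizes are constant within classes in both tables, so the margins agree.

In the first version, an integer solution makes every box full or empty, so it corresponds to exactly one table. This proves (c).

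In the second version, the zero solution again corresponds only to $X$. A nonzero solution makes the four boxes of $w$ half full. Their sides are even, so we may cut them into $2\times2\times2$ blocks, $8^S$ in all. Each block can be filled with either of its two checkerboard patterns, and either choice spreads the load evenly. This gives $2^{8^S}\ge2^{N/(2kL)}$ tables other than $X$. After decreasing $c$ if necessary, this proves (c′).

#### The plots

Let $I_s$ be the union of the $L+1$ row classes that meet the boxes of the $s$th ladder, and let $J_t=B_t$. A label in $I_{s+1}$ exceeds a label in $I_s$ by $p_{s+1}-q_{s+1}$ plus a combination of $b_1,\dots,b_k$. This difference is positive by (4), and so is $b_{t+1}-b_t$. Every row class and every $B_t$ lies in an even box. So by Lemma 3(ii), the sets $I_s$ and $J_t$ are strictly ordered by size.

Put $\theta=z/8^S$. The ladder boxes of $Y$ put mass $(1-\theta)W$ on $I_s\times J_{\sigma_0(s)}$ and mass $\theta W$ on $I_s\times J_{\sigma_1(s)}$. By Lemmas 2 and 5,
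$$\|C_Y-(1-\theta)C_0-\theta C_1\|\le\eta+2/k+3\delta. \tag{7}$$

The table $X$ has $\theta=0$, which gives (a). Every other table in $\Omega(X)$ has $\theta=1$. It therefore shares no ladder record with $X$, so $|X\cap Y|\le\delta kW\le\varepsilon N$. This gives (b). □

### 7.4 Proofs of the corollaries

*Proof of Corollary 1.* Use the second version of Theorem 2 with $C_0=\min(u,v)$, $C_1=\max(u+v-1,0)$ and accuracy $\varepsilon/24$. Take $S_0$ so large that $2^{-cN}\le\varepsilon/4$. Note that $|\rho(C)-\rho(C')|\le12\|C-C'\|$.

If $\kappa=0$ then $Y=X$ and $\rho(C_Y)\ge1-\varepsilon/2$. If $\kappa\ge1$ then $\rho(C_Y)\le-1+\varepsilon/2$ with probability at least $1-\varepsilon/4$, so $\mathbb E\rho(C_Y)\le-1+\varepsilon$. This proves (i), and (ii) is (c′).

When $\kappa\ge1$, a sampler as in (iii) returns a member of $\Omega(X)\setminus\{X\}$ with probability at least $3\varepsilon/4$. That event can be checked in polynomial time, and it is impossible when $\kappa=0$. So exact cover would be in RP. □

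*Proof of Corollary 2.* Use the first version throughout. For (i), take an instance with $\kappa=1$.

For (ii), take one ground element and $\mathcal F=\emptyset$. The only cover equation is $-y_0=0$, and $\Omega(X)=\{X\}$. Let $X'$ consist of the boxes of positive score and the odd boxes, so that every unknown is at the top of its range. This satisfies all of (3) except the cover equation. Each of the four ports of that equation is a single column, and by (6) and its analogs at the other ports, its size changes by one. No other size changes.

The analysis of Section 7.3 applies to the margins of $X'$, with the cover equation replaced by $y_0=1$. That system has one solution, so $\Omega(X')=\{X'\}$, and (7) holds with $\theta=1$.

For (iii), take $\mathcal F=\{\{1,2\},\{2,3\},\{1,3\}\}$, which has $\kappa=0$. Setting $x_F=1/4$ and every other unknown at the middle of its range gives a real solution of (3). Spreading the loads uniformly gives a fractional table with the margins of $X$ that equals $1/2$ on all $2kW$ ladder cells. Hence
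$$H(Z)\ge2kW\log2\ge(1-\delta)N\log4.$$

Let $\theta$ be the value of $z/8^S$ in $Z$. Concavity of $h$ and Lemma 5 give
$$H(Z)\le2kWh(\theta)+\delta kW\log2.$$
Since $\log2-h(\theta)\ge2(\theta-1/2)^2$, the two bounds give $|\theta-1/2|\le\sqrt\delta$. Now apply (7) to $Z$. □

*Proof of Corollary 3.* Apply Theorem 2 with any two copulas and $\varepsilon=1/2$. Take two new symbols $\alpha$ and $\beta$. Add $\alpha$ to every row label, $\beta$ to every column label and $-\alpha-\beta$ to every layer label. Regard all $n$ entities as vertices, and score each set of three vertices by the sum of its labels. Cells keep their old scores. Every other triple involves $\alpha$ or $\beta$, so its score is not zero.

Form the hypergraph consisting of $X$ and all other triples of positive score. The proof of Lemma 3(i) applies unchanged, and shows that every realization of its degree sequence contains the same triples that are not cells. The realizations therefore correspond exactly to the tables in $\Omega(X)$. Since $N\ge cn^3$, the claims follow from (b) and (c) with $\kappa=1$, and from (c′). □

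### 7.5 Proof of Theorem 3

Let $A$ be the $n\times M$ zero-one matrix that maps a table to its margins. Each column of $A$ has $d$ ones.

**Lemma 6.** *For every $z\in[0,1]^M$, at least $\exp(H(z)-c_0n\log^2M)$ vectors $y\in\{0,1\}^M$ satisfy $\|A(y-z)\|_\infty<d+1$.*

*Proof.* Replace $z$ by $(1-\xi)z+\xi/2$, where $\xi=1/(2M)$. This does not decrease $H$, and it changes each margin by at most $1/4$. Define the affine function
$$\psi(x)=-\sum_e\big(x_e\log z_e+(1-x_e)\log(1-z_e)\big).$$
Its slopes are at most $\log4M$ in absolute value, and $\psi(z)=H(z)$. Put $G=2n+2$ and
$$\mathcal S=\big\{y\in\{0,1\}^M:\ \|A(y-z)\|_\infty<d+\tfrac12,\ \ \psi(y)\ge H(z)-G\log4M\big\}.$$

Let $f(x)$ be the probability that independent Bernoulli variables with means $x_e$ form a vector in $\mathcal S$. When $x=z$, the vector $y$ has probability $e^{-\psi(y)}$. So $|\mathcal S|\ge f(z)\,e^{H(z)}(4M)^{-G}$, and it suffices to show that $\log f(z)\ge-O(n\log^2M)$.

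Put $T=\lceil8\log M\rceil$ and $Q=4MT$. Let $\mathcal W$ be the set of vectors in $[-1,1]^G$ whose entries are multiples of $1/Q$.

Suppose that $x$ has $m\ge G$ fractional coordinates. Split them into $G$ groups, each with at least $m/(2G)$ members. For signs $s\in\{\pm1\}^M$ and $w\in[-1,1]^G$, define $x(s,w)$ by adding
$$w_j\,s_e\min(x_e,1-x_e)$$
to each coordinate $e$ in group $j$.

Fix $s$. The vectors $w$ that leave $Ax$ and $\psi(x)$ unchanged form a centrally symmetric polytope, cut from the cube by $n+1=G/2$ homogeneous equations. A vertex $w$ of this polytope has at least $G/2$ entries equal to $\pm1$. The corresponding groups contain at least $m/4$ coordinates, and each of these becomes $0$ or $1$ under $w$ or under $-w$. So one of $\pm w$ makes at least $m/8$ coordinates integral. Round it to a nearest point $w(s)\in\mathcal W$. Those coordinates remain integral, each margin changes by at most $M/Q$, and $\psi$ changes by at most $(M/Q)\log4M$.

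The function $f$ is affine in each coordinate. So for uniformly random $s$ and any fixed $w$ we have $\mathbb Ef(x(s,w))=f(x)$. Summing over $w\in\mathcal W$ gives
$$|\mathcal W|\,f(x)\ge\mathbb Ef\big(x(s,w(s))\big).$$
Thus for some $s$, the point $x'=x(s,w(s))$ has $f(x)\ge f(x')/|\mathcal W|$, and it has at most $7m/8$ fractional coordinates.

Start at $z$ and repeat this step. After at most $T$ steps we reach a point $x$ with fewer than $G$ fractional coordinates, and
$$\|A(x-z)\|_\infty\le\tfrac14,\qquad\psi(x)\ge H(z)-\tfrac14\log4M,\qquad f(z)\ge(2Q+1)^{-GT}f(x).$$

We finish by Beck–Fiala rounding, starting from $x$. Call an entity active if more than $d$ of its cells are currently fractional. While fractional cells remain, they outnumber the active entities. So we can move the fractional coordinates along a line that preserves the active margins, until one more of them becomes integral. Once an entity is inactive, its margin changes by less than $d$ in total.

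At each move, choose the direction along the line that does not decrease the affine function
$$x''\mapsto\sum_{e:\,0<x_e<1}\big(x''_e\log x_e+(1-x''_e)\log(1-x_e)\big).$$
This function starts at $-H(x)\ge-G\log2$. At the final point $y\in\{0,1\}^M$ it is the log probability of $y$ under the means $x$.

We have $\|A(y-x)\|_\infty<d$, and $y$ differs from $x$ in at most $G-1$ coordinates. Hence $y\in\mathcal S$ and $f(x)\ge2^{-G}$. Therefore
$$\log f(z)\ge-GT\log(2Q+1)-G\log2=-O(n\log^2M).\qquad\square$$

Apply Lemma 6 to $z=Z_{K-d}$. The resulting tables have integer margins that differ from those of $X$ by less than $K+1$, so they lie in $\Omega_K$. This is the lower bound in (1). Subadditivity of entropy gives $\log|\Omega_K|\le H(\mu_K)\le H_K$, which is the upper bound.

The fractional table $(1-d/K)Z_K+(d/K)X$ has margins within $K-d$ of those of $X$. By concavity, $H_{K-d}\ge(1-d/K)H_K$. Therefore
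$$H(Z_K)-H(\mu_K)\le\Delta,\qquad\text{where }\Delta=\frac dKH_K+c_0n\log^2M.$$

On the segment from $Z_K$ to $\mu_K$, the function $H$ is largest at $Z_K$, and $h''(t)\le-1/t$. Summing over the cells where the two tables differ, we get
$$\Delta\ge\frac12\sum_e\frac{(\mu_{K,e}-Z_{K,e})^2}{\max(\mu_{K,e},Z_{K,e})}.$$
Both tables have total mass at most $N+Kn$. The Cauchy–Schwarz inequality now gives $\|\mu_K-Z_K\|_1^2\le4(N+Kn)\Delta$, which is (2). □
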